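\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Br}{\mathbf{B}}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Stability of Stochastic Gradient Descent for Linear Inverse Problems in Banach Spaces}
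\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how data noise propagates through stochastic gradient descent (SGD) for linear inverse problems in Banach spaces. For the solution space $\ell^r$ and an $\ell^q$ data fit, we show that the propagation obeys a polynomial bound if and only if $r=2$ or $q=2$. In every other case, noise of level $\delta$ can move the iterates by a fixed constant within a time that is polylogarithmic in $1/\delta$, however small the step-sizes are. For $2$-convex solution spaces and Hilbert data spaces we prove Lipschitz stability and a bias--variance decomposition, with constants independent of the number of equations. These constants grow exponentially in the sum of the squared step-sizes, and we show that such growth occurs in spaces arbitrarily close to a Hilbert space.
\end{abstract}

\section{Introduction}

We are concerned with systems of linear operator equations
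\begin{equation}\label{eq:inv}
A_ix=y_i,\qquad i=1,\dots,N,
\end{equation}
where the $A_i:\X\to\Y$ are bounded operators between real Banach spaces. The system is solvable, but it is known only through measurements with $\max_i\|y_i^\delta-y_i\|\le\delta$. When $N$ is large, it is natural to use stochastic gradient descent (SGD) \cite{RM}, which processes one randomly chosen equation at a time.

The classical analysis of an iterative method compares the iterates $x_k^\delta$ for noisy data with the iterates $x_k$ for exact data \cite{EHN}. In Hilbert spaces the recursion is linear, and the propagated noise $x_k^\delta-x_k$ is at most of order $\sqrt{\tau_k}\,\delta$, where $\tau_k$ is the sum of the first $k$ step-sizes. Together with a bias--variance decomposition, such estimates underlie the regularisation theory of SGD; see Jin and Lu \cite{JL}. They also determine how accurately the data must be known for a reconstruction to be reproducible.

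Sparse solutions and impulse noise call for other norms. Building on the Landweber method of Sch\"opfer, Louis and Schuster \cite{SLS}, Jin and Kereta \cite{JK} studied the iteration
\begin{equation}\label{eq:sgd}
\xi_{k+1}=\xi_k-\mu_{k+1}A_{i_{k+1}}^*\,\jmath_\gamma^{\Y}(A_{i_{k+1}}x_k-y_{i_{k+1}}),\qquad \xi_k=\mathcal J_p^{\X}(x_k).
\end{equation}
Here $\mathcal J_p^\X$ and $\jmath_\gamma^\Y$ are duality maps, and the indices are independent and uniformly distributed. The choice $\gamma=p$ is their Kaczmarz model, and $1<\gamma\le2$ is their generalised Kaczmarz model. They proved almost sure convergence for exact data and, for $\gamma=p$, the regularising property. The latter rests on the qualitative fact that $x_k^\delta\to x_k$ as $\delta\to0$ for fixed $k$ \cite[Lemma 4.2]{JK}. In \cite[Remark 4.5]{JK} they point to a version of this fact that is quantitative in $\delta$ and $k$ as the missing part of their theory. There are two obstacles.
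\begin{enumerate}
\item The update composes two non-linear monotone maps, and such a composition need not be monotone.
\item The expected iterate does not follow the Landweber method, so sampling errors cannot be separated from data errors by linearity.
\end{enumerate}

In this work we show that each obstacle causes an exponential instability, and we identify when it does. For $\X=\ell^r$, $\Y=\ell^q$ and $\gamma=q$, a polynomial stability estimate holds if and only if $r=2$ or $q=2$, cf.\ Corollary \ref{cor:dichotomy}. The negative half is our main result, Theorem \ref{thm:unstable}. If $r,q\ne2$, then for every $\gamma$, noise of level $\delta$ can change an iterate by a constant while $\tau_k\le(\log\frac1\delta)^C$. This includes the exponents $r=q=1.1$ used for tomography in \cite{JK}. Although the equation is linear and the objective is convex, the number of digits of the data needed to determine an iterate can therefore grow like a power of $\tau_k$. On the positive side, for $2$-convex $\X$ and Hilbert $\Y$ we recover the order $\sqrt{\tau_k}\,\delta$ on average over the iterations, as well as a bias--variance decomposition, uniformly in $N$; cf.\ Theorem \ref{thm:perturb} and Corollary \ref{cor:bv}. The constants involve $\exp(C\sum_j\mu_j^2)$, and Theorem \ref{thm:steps} shows that a factor of this form is unavoidable.

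For Hilbert data spaces, convergence rates have been obtained without comparing two runs, by viewing the iteration as a gradient method for a dual problem \cite{J22,JLZ}, most recently under the discrepancy principle \cite{J26}. We borrow from these works the use of a dual variable in the data space. Stability of SGD in Euclidean spaces is well understood \cite{HRS,BFGT}, and case (i) of Theorem \ref{thm:poly} follows the argument of \cite{BFGT}. Attia and Koren \cite{AK} switched the curvature of the objective along a trajectory to make Nesterov's method exponentially unstable. The closest negative result known to us is \cite{VSSK}, where a purpose-built objective and regulariser make mirror descent amplify an initial perturbation $\epsilon$ to size $1/\mathrm{polylog}(1/\epsilon)$. In Theorem \ref{thm:unstable} both geometries are prescribed, only the matrix and the initial guess are free, and the perturbation reaches constant size. The proof combines the classical principle of parametric amplification with a cascade of errors from fast to slow scales, in the spirit of Lorenz \cite{Lor}.

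Section \ref{sec:prelim} collects the required facts on Banach spaces. Section \ref{sec:stable} treats the case where one of the spaces is a Hilbert space, and Section \ref{sec:unstable} the case where neither is. Two technical proofs are deferred to the appendix.

We write $p^*$ for the conjugate exponent of $p$, omit subscripts on norms, and set
\[
\tau_k=\sum_{j=1}^k\mu_j,\qquad \Gamma_k=\sum_{j=1}^k\mu_j^{p^*},\qquad \phi_a(t)=|t|^{a-1}\sign(t)\quad(a>1).
\]
The function $\phi_a$ acts on vectors componentwise. The noisy and the exact iterates share the initial guess and the indices. In a formula for the step from $j$ to $j+1$ we abbreviate $\mu=\mu_{j+1}$ and $i=i_{j+1}$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries on Banach spaces}\label{sec:prelim}

We work under the following assumption, in which the bounds on $A_i$ and $\mu_k$ are normalisations. For the notions and standard facts in this section, see \cite{SKHK} or \cite[Section 2]{JK}.

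\begin{assumption}\label{ass}
The space $\X$ is smooth and $p$-convex, $\gamma>1$, $\|A_i\|\le1$, $0<\mu_k\le1$, and \eqref{eq:inv} has a solution $x^\dagger$.
\end{assumption}

\subsection{Duality map}

The duality map $\mathcal J_p^\X$ is the sub-differential of $\frac1p\|\cdot\|^p$, and $\jmath^\Y_\gamma$ is a selection of $\mathcal J_\gamma^\Y$. Both are monotone. On $\ell^q$ we have $\jmath_\gamma(y)=\|y\|^{\gamma-q}\phi_q(y)$, and $\ell^r$ is smooth and $\max\{r,2\}$-convex for $1<r<\infty$. Under Assumption \ref{ass} we have $p\ge2$, and $\mathcal J_p^\X$ is a bijection with inverse $\mathcal J_{p^*}^{\X^*}$. Moreover, there is $G\ge1$ such that, for $\xi=\mathcal J_p^\X(x)$, $\xi'=\mathcal J_p^\X(x')$ and $\eta\in\X^*$,
\begin{align}
\tfrac1{p^*}\|\xi+\eta\|^{p^*}&\le\tfrac1{p^*}\|\xi\|^{p^*}+\DP{\eta}{x}+\tfrac G{p^*}\|\eta\|^{p^*},\label{eq:smooth}\\
\|x'-x\|^p&\le G\DP{\xi'-\xi}{x'-x}.\label{eq:mono}
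\end{align}
Taking expectations in \eqref{eq:smooth} shows that a martingale $(M_j)$ in $\X^*$ satisfies
\begin{equation}\label{eq:mart}
\E\|M_{j+1}\|^{p^*}\le\E\|M_j\|^{p^*}+G\,\E\|M_{j+1}-M_j\|^{p^*}.
\end{equation}

\subsection{Bregman distance}

The Bregman distance
\[
\Br_p(x,x^\dagger)=\tfrac1{p^*}\|\xi\|^{p^*}-\DP{\xi}{x^\dagger}+\tfrac1p\|x^\dagger\|^p
\]
dominates a multiple of $\|x-x^\dagger\|^p$. We use the descent property \cite[Lemma 3.6]{JK} in the following form.

\begin{lemma}\label{lem:descent}
With $\rho_j=\|A_ix_j^\delta-y_i^\delta\|$ there holds
\[
\Br_p(x_{j+1}^\delta,x^\dagger)\le\Br_p(x_j^\delta,x^\dagger)+\mu\delta^\gamma+G\mu^{p^*}\rho_j^{(\gamma-1)p^*}.
\]
\end{lemma}
\begin{proof}
The direction $g=A_i^*\jmath^\Y_\gamma(A_ix^\delta_j-y^\delta_i)$ satisfies $\|g\|\le\rho_j^{\gamma-1}$ and $\DP{g}{x_j^\delta-x^\dagger}\ge\rho_j^{\gamma-1}(\rho_j-\delta)\ge-\delta^\gamma$. Apply \eqref{eq:smooth} with $\eta=-\mu g$.
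\end{proof}

\section{Stability analysis when one space is a Hilbert space}\label{sec:stable}

Whenever $\Y$ is a Hilbert space, we equip $\Y^N$ with the inner product $\frac1N\sum_i\DP{u_i}{u_i'}$ and put $\A x=(A_ix)_i$. Then $\|\A\|\le1$ and $\A^*u=\frac1N\sum_iA_i^*u_i$, and the noise $e=(y_i^\delta-y_i)_i$ has norm at most $\delta$.

\subsection{Polynomial stability}

We begin with a deliberately weak notion. It allows constants that depend on the problem, and a discretisation error that vanishes with the step-sizes.

\begin{definition}\label{def:poly}
SGD is \emph{polynomially stable} for given $(A_i,y_i)_i$ and $x_0$ if there are $C,a,b>0$ such that, for all step-sizes, all noisy data and all $k$,
\[
\E\|x_k^\delta-x_k\|\le C(1+\tau_k)^a(\delta+\Gamma_k)^b
\]
whenever the right hand side is at most $1$.
\end{definition}

\begin{theorem}\label{thm:poly}
Let Assumption \ref{ass} hold. SGD is polynomially stable if {\rm(i)} $\X$ is a Hilbert space and $p=2$, or {\rm(ii)} $\Y$ is a Hilbert space and $\gamma=2$.
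\end{theorem}
\begin{proof}
We take $a=1$ and $b=1/(4p)$. By enlarging $C$ in the definition, we may assume that $(1+\tau_k)\delta\le1$ and that $\Gamma_k$ is as small as we wish. Lemma \ref{lem:descent} and induction then give $\Br_p(x_j^\delta,x^\dagger)\le\Br_p(x_0,x^\dagger)+2$ for $j\le k$, since this bound implies $\rho_j\le C$. The same holds for $x_j$. Hence all iterates and residuals are bounded. Put $v_j=x_j^\delta-x_j$.

(i) The residuals $R=A_ix_j-y_i$ and $R^\delta=A_ix_j^\delta-y_i^\delta$ satisfy $A_iv_j=R^\delta-R+e_i$. By monotonicity,
\[
\|v_{j+1}\|^2\le\|v_j\|^2-2\mu\DP{\jmath^\Y_\gamma(R^\delta)-\jmath^\Y_\gamma(R)}{A_iv_j}+C\mu^2\le\|v_j\|^2+C\mu\delta+C\mu^2 .
\]
Thus $\|v_k\|^2\le C(\tau_k\delta+\Gamma_k)$.

(ii) Let $u_0=0$ and $u_{j+1}=u_j-\mu(\A v_j-e)$, so that $\|u_j\|\le C\tau_k$. Then $\xi_j^\delta-\xi_j=\A^*u_j+M_j$, where $(M_j)$ is a martingale with increments of norm at most $C\mu$. By \eqref{eq:mart}, $\E\|M_j\|\le C\Gamma_k^{1/p^*}$. Since $\DP{\A^*u_j+M_j}{v_j}\ge0$, expanding the square gives
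\[
\|u_{j+1}\|^2\le\|u_j\|^2+C\mu\|M_j\|+C\mu\tau_k\delta+C\mu^2 .
\]
As $p^*\le2$, summation yields $\E\|u_k\|^2\le C(1+\tau_k)^2(\delta+\Gamma_k)^{1/2}$. Finally, \eqref{eq:mono} gives $\|v_k\|^p\le C(\|u_k\|+\|M_k\|)$, and the claim follows.
\end{proof}

\subsection{Lipschitz stability and bias--variance decomposition}

In the rest of this section $p=\gamma=2$, $\Y$ is a Hilbert space, and the step-sizes are non-increasing. This covers the sparsity promoting spaces $\ell^r$ and $L^r$ with $1<r\le2$. For a random sequence $v=(v_j)$ in $\X$ we write
\[
\tn{v}_k^2=\frac1{\tau_k}\sum_{j=0}^{k-1}\mu_{j+1}\E\|v_j\|^2+\frac{\E\|v_k\|^2}{1+\tau_k}.
\]
The first term also bounds the mean square of the weighted average of the $v_j$. The next result compares two runs that differ by an arbitrary forcing.

\begin{theorem}\label{thm:perturb}
Let $(x_j)$ and $(x_j')$ be sequences in $\X$ whose $j$th terms are functions of $i_1,\dots,i_j$. Put $v_j=x_j'-x_j$ and $\zeta_j=\mathcal J_2^\X(x_j')-\mathcal J_2^\X(x_j)$. Suppose that for $j\le k$
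\[
\zeta_j=\Phi_j+\tau_j\A^*e-\sum_{l=0}^{j-1}\mu_{l+1}A_{i_{l+1}}^*A_{i_{l+1}}v_l,\qquad \E\|\Phi_j\|^2\le\Theta^2,
\]
where $e\in\Y^N$ and $\|e\|\le\delta$. Then, with $C$ depending only on $G$,
\[
\tn{v}_k^2\le C\exp(C\Gamma_k)\,(\Theta^2+\tau_k\delta^2).
\]
\end{theorem}
\begin{proof}
Starting from $u_0=0$ and $M_0=0$, let
\[
u_{j+1}=u_j-\mu(\A v_j-e),\qquad M_{j+1}=M_j-\mu(A_i^*A_i-\A^*\A)v_j .
\]
Then $(M_j)$ is a martingale and $\zeta_j=\Phi_j+\A^*u_j+M_j$. Let $U_j$, $m_j$ and $V_j$ be the second moments of $\|u_j\|$, $\|M_j\|$ and $\|v_j\|$. From \eqref{eq:mart} and \eqref{eq:mono} we get
\begin{equation}\label{eq:mV}
m_{j+1}\le m_j+4G\mu^2V_j,\qquad V_j\le3G^2(\Theta^2+U_j+m_j).
\end{equation}
By \eqref{eq:mono} and Young's inequality,
\[
2\DP{\A^*u_j}{v_j}=2\DP{\zeta_j}{v_j}-2\DP{\Phi_j+M_j}{v_j}\ge G^{-1}\|v_j\|^2-G\|\Phi_j+M_j\|^2 .
\]
We insert this into the expansion of $\|u_{j+1}\|^2$. The term $\mu^2\E\|\A v_j-e\|^2\le2\mu^2(V_j+\delta^2)$ is bounded with the second inequality in \eqref{eq:mV}. This gives
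\begin{equation}\label{eq:U}
U_{j+1}+G^{-1}\mu V_j\le(1+C\mu^2)U_j+C\mu(\Theta^2+m_j)+2\mu\delta U_j^{1/2}+2\mu^2\delta^2 .
\end{equation}
Now consider $E_j=\Theta^2+m_j+4G^2\mu_{j+1}U_j$. Multiply \eqref{eq:U} by $4G^2\mu$ and add the first inequality in \eqref{eq:mV}. The terms containing $V_j$ cancel. Using $\mu_{j+2}\le\mu$ and $2\mu^2\delta U_j^{1/2}\le\mu^3U_j+\mu\delta^2$, we obtain
\[
E_{j+1}\le(1+C\mu^2)E_j+C\mu\delta^2 .
\]
Hence $\Theta^2+m_j\le K:=C\exp(C\Gamma_k)(\Theta^2+\tau_k\delta^2)$ for $j\le k$.

We return to \eqref{eq:U}, and use $2\delta U_j^{1/2}\le U_j/\tau_k+\tau_k\delta^2$ and $\mu\le\tau_k$. The quantity $W_j=U_j+G^{-1}\sum_{l<j}\mu_{l+1}V_l$ satisfies
\[
W_{j+1}\le(1+C\mu^2+\mu/\tau_k)W_j+C\mu K .
\]
Thus $W_k\le C\exp(C\Gamma_k)\tau_kK$. Together with \eqref{eq:mV}, this bounds both terms of $\tn{v}_k^2$.
\end{proof}

Let $x_k^{\rm L}$ be the Landweber iterates for exact data. They use the same initial guess and step-sizes, and the directions $\A^*(\A x_k^{\rm L}-y)$. The error of SGD splits into bias, sampling error and propagated noise,
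\[
x_k^\delta-x^\dagger=(x_k^{\rm L}-x^\dagger)+(x_k-x_k^{\rm L})+(x_k^\delta-x_k).
\]
The last two terms can now be bounded without any source condition.

\begin{corollary}\label{cor:bv}
With $K_k=C\exp(C\Gamma_k)$ and $C$ depending only on $G$, the following hold.
\begin{enumerate}
\item[\rm(i)] $\tn{x^\delta-x}_k^2\le K_k\tau_k\delta^2$.
\item[\rm(ii)] If the errors $e_i$ are centred, independent of each other and of the indices, and $\E\|e_i\|^2\le\sigma^2$, then $\tn{x^\delta-x}_k^2\le K_k\sigma^2(\Gamma_k+\tau_k^2/N)$.
\item[\rm(iii)] If $\mu_1\le1/G$, then $\tn{x-x^{\rm L}}_k^2\le K_k\,\mu_1\Br_2(x_0,x^\dagger)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), Theorem \ref{thm:perturb} applies with the martingale $\Phi_j=\sum_{l\le j}\mu_l(A_{i_l}^*e_{i_l}-\A^*e)$. By \eqref{eq:mart} we may take $\Theta^2=4G\Gamma_k\|e\|^2\le4G\tau_k\delta^2$.

For (ii), condition on $e$, absorb $\tau_j\A^*e$ into $\Phi_j$, and apply the theorem with $\delta=0$. Then use $\E\|\A^*e\|^2\le G\sigma^2/N$, which follows from \eqref{eq:mart}.

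For (iii), let $R^l=\A x_l^{\rm L}-y$. The theorem applies with $e=0$ and $\Phi_j=-\sum_{l<j}\mu_{l+1}(A_{i_{l+1}}^*R^l_{i_{l+1}}-\A^*R^l)$, so we may take $\Theta^2=4G\mu_1\sum_l\mu_{l+1}\|R^l\|^2$. By \eqref{eq:smooth}, a Landweber step decreases the Bregman distance by at least $\frac12\mu_{l+1}\|R^l\|^2$. Hence the sum is at most $2\Br_2(x_0,x^\dagger)$.
\end{proof}

Under the condition $\sum_k\mu_k^2<\infty$ of \cite{JK}, the constants $K_k$ are bounded. Part (ii) does not require the noise to be small: for one epoch with a constant step-size we have $\Gamma_N=\tau_N^2/N$.

\subsection{The role of the step-sizes}

The factor $\exp(C\Gamma_k)$ is not needed in Hilbert spaces. It is also not needed for the Landweber method with $\mu_k\le1/G$, where $M_j=\Phi_j=0$ and the computation above gives $\|u_{j+1}\|\le\|u_j\|+2\mu\delta$. For SGD in Banach spaces, however, it cannot be removed.

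\begin{theorem}\label{thm:steps}
There are $2$-convex and $2$-smooth renormings $\X$ of $\ell^2$, arbitrarily close to the Euclidean norm, with the following property for some $c=c(\X)>0$. For all non-increasing step-sizes in $(0,1]$ and every $k\ge1$, there are $N=k^2$ operators $A_i:\X\to\R^2$ with $\|A_i\|\le1$, an initial guess with $\|x_0\|\le2$, noisy data for $y=0$, and an index $j\le k$ such that
\[
\delta\le\frac{\mu_k}{k}\big(\exp(c\Gamma_k)-1\big)^{-1/2}
\qquad\text{and}\qquad
\mathbb P\Big(\|x_j^\delta-x_j\|\ge c\,\frac{\mu_k}k\Big)\ge\frac12 .
\]
\end{theorem}
\begin{proof}
\emph{The space.} Write points of $\R^2\oplus\ell^2$ as $\xi=(b,\theta,\zeta)$ with $\zeta=(\zeta_0,\zeta_1,\dots)$, and let $|\cdot|$ be the Euclidean norm. A \emph{pattern} consists of finitely many vectors $w_j=(1,\tilde\theta_j,0)$ with rational $\tilde\theta_j$, signs $\chi_j$, and a rational $\rho\in(0,\frac14)$, such that the double cones $\{\dist(\xi,\R w_j)\le2\rho|\xi|\}$ meet only at $0$. Fix a smooth function $\psi$ that equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$. On the $j$th cone let
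\[
H(\xi)=\chi_j\sign\DP{\xi}{w_j}\;\zeta_0|\zeta|\;\psi\Big(\frac{\dist(\xi,\R w_j)^2}{\rho^2|\xi|^2}\Big),
\]
and let $H=0$ elsewhere. This function is even and $2$-homogeneous. On the cones we have $|\zeta|\le2\rho|\xi|$, while the derivatives of order $n=1,2$ of the last factor are $O((\rho|\xi|)^{-n})$. Hence $|\nabla H|\le C|\zeta|$, and the Hessian of $H$ is bounded on $\{\zeta\neq0\}$. It follows that $\nabla H$ is Lipschitz, with an absolute constant.

Take the Hilbert sum of one copy of $\R^2\oplus\ell^2$ for each pattern, and let $H$ now be the sum of the corresponding functions. For small $\varepsilon\in(0,1)$, the function $F=\frac12|\cdot|^2+\varepsilon H$ is strongly convex and has a Lipschitz gradient. So $\sqrt{2F}$ is a $2$-convex and $2$-smooth norm close to $|\cdot|$. We take it as the norm of $\X^*$. Then $x=\nabla F(\xi)$ and $\|x'-x\|\ge c|\xi'-\xi|$.

\emph{The problem.} We work in a single summand, to be chosen below. With the natural labels for the coordinates of $x$, put
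\[
A_ix=\Big(\frac{x_{(\theta)}}{2\sqrt k},\ \frac{x_{(0)}+x_{(i)}}2\Big),\qquad y_i^\delta=(0,\delta),
\]
and start from $(1,1,0)$. For exact data, $\xi_j=(1,\theta_j,0)$ with $\theta_j=\prod_{l\le j}(1-\frac{\mu_l}{4k})$. For $j\le k$ these numbers lie in $[\frac34,1]$ and are at least $3\mu_k/(16k)$ apart. So there are patterns with arbitrary signs $\chi_0,\dots,\chi_k$, with $c\mu_k/k\le\rho\le\mu_k/k$ and with $|\tilde\theta_j-\theta_j|\le\rho/3$.

With probability at least $\frac12$ the indices $i_1,\dots,i_k$ are distinct, and we work on this event. Suppose that $\xi_j^\delta=(1,\theta_j,\zeta)$ with $|\zeta|\le\rho/3$. Near this point $H=\chi_j\zeta_0|\zeta|$. Hence $x_{(\theta)}=\theta_j$, and $x_{(i)}=0$ for the new index $i$. Writing $S=\sum_{l\ge1}\zeta_l^2$, the step is therefore
\[
\zeta_0\mapsto\zeta_0-\frac{\mu R}4,\qquad S\mapsto S+\frac{\mu^2R^2}{16},\qquad R=\zeta_0-2\delta+\varepsilon\chi_j\Big(|\zeta|+\frac{\zeta_0^2}{|\zeta|}\Big),
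\]
where the bracket is $0$ at $\zeta=0$. This is a deterministic recursion for $(\zeta_0,S)$. Choose $\chi_j$ successively as the sign of $\zeta_0-2\delta$, and as $1$ if this number vanishes. By homogeneity the signs do not depend on $\delta$, and $|\zeta|$ is proportional to $\delta$. We get
\[
|R|\ge|\zeta_0-2\delta|+\varepsilon|\zeta|\ge\varepsilon\max\{2\delta,\sqrt S\}.
\]
Each step thus multiplies $\delta^2+S$ by at least $1+\varepsilon^2\mu^2/32$, and after $k$ steps $S\ge\delta^2(\exp(c\Gamma_k)-1)$. Finally, choose $\delta$ so that the maximum of $|\zeta|$ over the steps $0,\dots,k$ equals $\rho/3$, and let $j$ be a step at which it is attained.
\end{proof}

\begin{remark}
Let $\mu_k=k^{-\beta}$ with $0\le\beta\le1$. By Corollary \ref{cor:bv} and Theorem \ref{thm:steps}, an estimate $\E\|x_k^\delta-x_k\|\le Ck^a\delta^b$ that is uniform over all systems holds in every smooth $2$-convex space if and only if $\beta\ge\frac12$. We do not know whether this restriction is needed in the particular spaces $\ell^r$, $1<r<2$.
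\end{remark}

\section{Instability when neither space is a Hilbert space}\label{sec:unstable}

In this section $r,q\in(1,\infty)\setminus\{2\}$, $\X=\ell^r$, $\Y=\ell^q$, $p=\max\{r,2\}$, and $\gamma>1$ is arbitrary. We write $s=r^*$, so that $\phi_r=\phi_s^{-1}$. The instability is already present for $N=1$, and so it cannot be cured by larger mini-batches. Repeating the equation gives the same statement for every $N$.

\begin{theorem}\label{thm:unstable}
There are $c\in(0,1)$ and $C>0$, depending only on $r,q,\gamma$, with the following property. Let $(\delta_l)_{l\ge1}$ satisfy $\log(1/\delta_l)\ge C2^l$. Then there are a compact injective operator $A:\ell^r\to\ell^q$ with $\|A\|\le1$, an initial guess with $\|x_0\|\le1$, and noisy data $y^{\delta_l}$ for $y=0$ such that the following holds. For every $l$, and all step-sizes with $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^{p^*}\le1$, some $k$ satisfies
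\[
\tau_k\le\big(\log(1/\delta_l)\big)^C\qquad\text{and}\qquad\|x_k^{\delta_l}-x_k\|\ge c^{\,l}.
\]
\end{theorem}

The case $l=1$ shows that arbitrarily small noise can have an effect of fixed size in polylogarithmic time. Letting $l\to\infty$ also excludes estimates with constants that depend on the problem.

\begin{corollary}\label{cor:dichotomy}
Let $1<r,q<\infty$, $\X=\ell^r$, $\Y=\ell^q$, $p=\max\{r,2\}$ and $\gamma=q$. SGD is polynomially stable for all problems satisfying Assumption \ref{ass} if and only if $r=2$ or $q=2$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:poly}. For necessity, take $\log(1/\delta_l)=C2^l$ and step-sizes with $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^{p^*}\le\delta_l$. The bound in Definition \ref{def:poly} is then doubly exponentially small in $l$, and so it is eventually smaller than $c^{\,l}$.
\end{proof}

For $y=0$, the exponents $p$ and $\gamma$ only rescale the steps. We therefore first study the finite-dimensional recursion
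\begin{equation}\label{eq:net}
\xi^{k+1}=\xi^k-h_kB^\top\phi_q\big(B\phi_s(\xi^k)-e_kf\big),\qquad t_k=\sum_{j<k}h_j,
\end{equation}
with a matrix $B$, a vector $f$, and scalars $h_k,e_k\ge0$.

\begin{proposition}\label{prop:net}
There are $c,C>0$, depending only on $r$ and $q$, such that for all large $m$ there are an injective matrix $B$, vectors $\xi^0$ and $f$, and a subspace $\mathcal S$ with
\[
\|B\|_{r\to q}\le m^C,\qquad\|\xi^0\|_s\le1,\qquad m^{-C}\le\|f\|_q\le m^C,
\]
and with the following properties.
\begin{enumerate}
\item[\rm(i)] If all $e_k=0$, then $\phi_s(\xi^k)\in\mathcal S$ for all $k$, whatever the steps.
\item[\rm(ii)] If $h_j\le m^{-C}$ and $e_j\le1$ for $j<k$, and $t_k\le1$, then $\|\xi^k\|_s\ge c$ and $\|B\phi_s(\xi^k)-ef\|_q\ge c$ for all $e\in\R$.
\item[\rm(iii)] If in addition $e_j\ge\exp(-m)$ for $j<k$, and $t_k>\frac12$, then $\dist_r(\phi_s(\xi^j),\mathcal S)\ge c$ for some $j\le k$.
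\end{enumerate}
\end{proposition}

The proof has three parts. We show that a planar system becomes unstable when the slopes of $\phi_s$ and $\phi_q$ oscillate together. We then generate such oscillations within \eqref{eq:net}, at an amplitude that is polynomially small in the frequency. Finally, we couple these systems across dyadic frequencies, so that a perturbation travels from small amplitudes to large ones.

\subsection{A planar amplifier}

For $a>1$ and $b>0$ let
\[
S_a(b,t)=\phi_a(b+t)-\phi_a(b-t).
\]
This function is odd and increasing in $t$. The quotient $S_a(b,t)/t$ extends to a positive continuous function on $(0,\infty)\times\R$, with value $2(a-1)b^{a-2}$ at $t=0$. Let $b_1=(1,-1)^\top$ and $b_2=(1,-\kappa)^\top$ with $\kappa>0$. For parameters $\vartheta=(\bar z_1,\bar z_2,\beta_1,\beta_2)\in(0,\infty)^4$ and $\zeta\in\R^2$, put
\[
V(\vartheta,\zeta)=\sum_{n=1}^2b_n\,S_q(\beta_n,b_n^\top d),\qquad d_i=S_s(\bar z_i,\zeta_i).
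\]
Given a smooth, positive, non-constant, $2\pi$-periodic function $\alpha$, let $\vartheta_\alpha(\theta)=(\alpha(\theta),1,\alpha(\theta)^{s-1},1)$. Fix a compact neighbourhood $\Pi\subset(0,\infty)^4$ of the range of $\vartheta_\alpha$.

\begin{lemma}\label{lem:amp}
There are $\kappa\ne1$, a box $\Q=[0,\zeta_1^*]\times[0,\zeta_2^*]$, numbers $\eta,\lambda,\varepsilon>0$, and a smooth periodic row vector $\psi(\theta)$ with positive entries such that the following holds. Let $\zeta\in\Q$, $|\vartheta-\vartheta_\alpha(\theta)|\le\varepsilon$, $0\le h\le\varepsilon$, and
\[
\zeta^+=\zeta+h\big(-\eta V(\vartheta,\zeta)-D\zeta+I\big),
\]
where the diagonal matrix $D$ and the vector $I$ have entries in $[0,\varepsilon]$. Then $\vartheta\in\Pi$ and $\zeta^+\in\Q$. If moreover $|\zeta|\le\varepsilon$, then
\begin{equation}\label{eq:growth}
\psi(\theta+h)\zeta^+\ge(1+\lambda h)\,\psi(\theta)\zeta+\lambda h|I|.
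\end{equation}
\end{lemma}
\begin{proof}
We can write
\begin{equation}\label{eq:secant}
V(\vartheta,\zeta)=(g_1b_1b_1^\top+g_2b_2b_2^\top)\diag(w_1,w_2)\,\zeta,
\end{equation}
where $g_n$ and $w_i$ are positive continuous functions of $(\vartheta,\zeta)$. The matrix here has negative off-diagonal entries. At $(\vartheta_\alpha(\theta),0)$ it equals
\[
L(\theta)=c_0(g\,b_1b_1^\top+b_2b_2^\top)\diag(w,1),\qquad w=\alpha^{s-2},\quad g=\alpha^{(s-1)(q-2)},
\]
with $c_0=4(s-1)(q-1)$. Denote averages over a period by $[\,\cdot\,]$. Then
\[
[L]=c_0\begin{pmatrix}1&1\\-1&-\kappa\end{pmatrix}\begin{pmatrix}[gw]&-[g]\\ {[w]}&-\kappa\end{pmatrix},
\qquad\det[L]=c_0^2(1-\kappa)\big([g][w]-\kappa[gw]\big).
\]
Since $s\ne2$ and $q\ne2$, both $g$ and $w$ are strictly monotone functions of the non-constant function $\alpha$. So Chebyshev's integral inequality is strict, and $\kappa_0=[g][w]/[gw]\ne1$. Choose $\kappa$ strictly between $1$ and $\kappa_0$. Then $-[L]$ has negative determinant and positive off-diagonal entries. Its larger eigenvalue $\lambda_0$ is therefore positive, and has a positive left eigenvector $\psi_0$. The periodic function
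\[
\psi(\theta)=\psi_0+\eta\,\psi_0\int_0^\theta\big(L(u)-[L]\big)\,du
\]
satisfies $\psi'-\eta\psi L=\eta\lambda_0\psi_0+O(\eta^2)$. Fix $\eta$ so small that $\psi>0$ and $\psi'-\eta\psi L\ge\frac12\eta\lambda_0\psi$ componentwise. For $|\zeta|\le\varepsilon$ we have
\[
\psi(\theta+h)\zeta^+=\psi(\theta)\zeta+h(\psi'-\eta\psi L)(\theta)\zeta+h\psi(\theta+h)I+h|\zeta|\,o(1),
\]
uniformly as $\varepsilon\to0$. Since $\zeta,I\ge0$, this gives \eqref{eq:growth} for small $\lambda$ and $\varepsilon$.

It remains to find the box. As $b_1,b_2$ form a basis, there is $d^*$ with $\sum_nb_n\phi_q(b_n^\top d^*)=(1,1)^\top$. Explicitly,
\[
\phi_q(d_1^*-d_2^*)=-\frac{1+\kappa}{1-\kappa},\qquad\phi_q(d_1^*-\kappa d_2^*)=\frac2{1-\kappa}.
\]
Thus $\kappa d_2^*<d_1^*<d_2^*$ if $\kappa<1$, and $d_2^*<d_1^*<\kappa d_2^*$ if $\kappa>1$. In both cases $d^*>0$. Put $\zeta^*=\Lambda\phi_r(d^*/2)$. By homogeneity, $\Lambda^{-(s-1)(q-1)}V(\vartheta,\zeta^*)\to(2,2)^\top$ as $\Lambda\to\infty$, uniformly on $\Pi$. Fix $\Lambda$ so that both components of $V(\vartheta,\zeta^*)$ are at least $2$ on $\Pi$.

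Each $V_i$ is decreasing in the other component of $\zeta$. Hence $V_i\ge2$ on the face $\zeta_i=\zeta_i^*$ of $\Q$, and $V_i\ge1$ within a fixed distance of this face. There $\zeta_i^+\le\zeta_i$, provided $\varepsilon\le\eta$. From the rest of $\Q$ the face cannot be reached in one step if $\varepsilon$ is small. Finally, \eqref{eq:secant} gives $\zeta_i^+\ge(1-Ch)\zeta_i\ge0$ for small $\varepsilon$.
\end{proof}

\subsection{A cascade of amplifiers}

It is convenient to describe $B$ as a network. Each node $j$ has a state $z_j$, a value $v_j=\phi_s(z_j)$ and a capacity $\sigma_j>0$. Each row $i$ is a linear form $R_i=\sum_j\beta_{ij}v_j$ with a weight $w_i>0$ and a datum $e\tilde f_i$. One step is
\begin{equation}\label{eq:weighted}
z_j\mapsto z_j-\frac h{\sigma_j}\sum_iw_i\beta_{ij}\,\phi_q(R_i-e\tilde f_i).
\end{equation}
The substitution $\xi_j=\sigma_j^{1/s}z_j$, $B_{ij}=w_i^{1/q}\beta_{ij}\sigma_j^{-1/r}$, $f_i=w_i^{1/q}\tilde f_i$ turns \eqref{eq:weighted} into \eqref{eq:net}. By the \emph{velocity} of a node we mean its increment divided by $h$.

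The oscillations come from the next lemma, which is proved in the appendix.

\begin{lemma}\label{lem:approx}
There is a smooth, positive, non-constant, $2\pi$-periodic function $\alpha$ with the following property. For large $\omega$ there are at most $\omega^C$ numbers $c_j,a_{j0},a_{jl},u_l$, each of modulus at most $\omega^C$, such that
\[
\sup_{0\le t\le1}\Big|\alpha(\omega t)-\sum_jc_j\phi_r(f_j(t))\Big|\to0\quad(\omega\to\infty),\qquad f_j(t)=a_{j0}+\sum_la_{jl}\phi_s(t-u_l).
\]
\end{lemma}

We apply Lemma \ref{lem:amp} with this $\alpha$. A \emph{stage of frequency $\omega$} has the following nodes.
\[
\begin{array}{l|c|c}
\text{node}&\text{capacity}&\text{initial state}\\\hline
\text{reference node }0&C_0&1\\
\text{a clock for each }l&C_1&-u_l\\
\text{a follower for each }j&C_2&\phi_r(f_j(0))\\
\text{bias node }*&\omega^2&\sum_jc_j\phi_r(f_j(0))\\
\text{twin nodes }1{+},\,1{-}&1&\sum_jc_j\phi_r(f_j(0))\\
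\text{twin nodes }2{+},\,2{-}&1&1
\end{array}
\]
With $d_i=v_{i+}-v_{i-}$ for $i=1,2$, its rows are the following, all with datum zero.
\[
\begin{array}{l|c}
\text{linear form}&\text{weight}\\\hline
v_l-Wv_0&C_1W^{1-q}\\
R_j=v_j-a_{j0}v_0-\sum_la_{jl}v_l+c_jC_2^{-1}(\omega^2v_*+v_{1+}+v_{1-})&C_2K\\
v_{i+}+v_{i-}\quad(i=1,2)&1/\omega\\
v_*\pm b_1^\top d\quad\text{and}\quad v_0\pm b_2^\top d&\eta\omega
\end{array}
\]
The numbers $K,W,C_0,C_1,C_2\ge1$ will be powers of $\omega$. The clocks will then run at almost unit speed, and follower $j$ will track $\phi_r(f_j(t))$. The last term of $R_j$ copies the motion of $\sum_jc_jz_j$ to the nodes $*$ and $1\pm$. We call
\[
\zeta_i=\tfrac12(z_{i+}-z_{i-})\qquad\text{and}\qquad\vartheta=(\bar z_1,\bar z_2,v_*,v_0),\quad\bar z_i=\tfrac12(z_{i+}+z_{i-}),
\]
the \emph{signal} and the \emph{parameters} of the stage.

The \emph{cascade} consists of stages $n=n_0,\dots,n_1$ with frequencies $\omega=2^n$, modified in three ways. Superscripts indicate the stage.
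\begin{enumerate}
\item Each stage $n>n_0$ receives the rows $v_0\pm(d_i-d_i^{(n-1)})$, $i=1,2$, with weight $\eta'\omega$ and datum zero.
\item Stage $n_1$ also receives the rows $v_0\pm d_i$, $i=1,2$, with weight $\eta'\omega$ and data $\pm e$.
\item All capacities and weights of stage $n$ are then multiplied by $2^{-Pn}$, where $P\ge1$.
\end{enumerate}
The rows with a sign $\pm$ move twin nodes in opposite directions, and all other rows move them equally. Hence the signal of stage $n$ evolves exactly by
\begin{equation}\label{eq:signal}
\begin{gathered}
\zeta\mapsto\zeta+h\omega\big(-\eta V(\vartheta,\zeta)+\eta'E\big),\\
E_i=S_q\big(v_0,d_i^{(n-1)}-d_i\big)+2^{1-P}S_q\big(v_0^{(n+1)},d_i^{(n+1)}-d_i\big).
\end{gathered}
\end{equation}
For $n=n_0$ the first term of $E_i$ is absent, and for $n=n_1$ the second term is replaced by $S_q(v_0,e-d_i)$.

We shall show that at every step with $t_k\le1$,
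\begin{equation}\label{eq:good}
\zeta\in\Q\quad\text{and}\quad|\vartheta-\vartheta_\alpha(\omega t_k)|\le\varepsilon\qquad\text{in every stage.}
\end{equation}
If \eqref{eq:good} holds and $e\in[0,1]$, then all quotients $S_a(b,t)/t$ occurring in \eqref{eq:signal} lie between two positive constants. We can thus fix $\eta'>0$, independently of $P$, so that $\eta'E=-D\zeta+I$ with $D$ and $I$ as in Lemma \ref{lem:amp}. Moreover, with $c$ depending on $P$,
\begin{equation}\label{eq:input}
|I|\ge c\,|\zeta^{(n+1)}|\quad(n<n_1),\qquad|I|\ge c\,e\quad(n=n_1).
\end{equation}
The parameters are controlled by the following lemma, also proved in the appendix.

\begin{lemma}\label{lem:pump}
One can choose $K,W,C_0,C_1,C_2$ as fixed powers of $\omega$, and a constant $C$, all independent of $P$, such that the following holds when $n_0$ is large. Suppose that $h_j\le2^{-Cn_1}$, $e_j\in[0,1]$ and \eqref{eq:good} hold at the steps $j=0,\dots,k-1$, and that $t_k\le1$. Then the second condition in \eqref{eq:good} holds at step $k$.
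\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Before the rescaling, the sum $\sum_j\sigma_j|z_j|^s$ over the initial states of stage $n$ is at most $2^{C'n}$ for some $C'>0$. We fix $P=C'+1$, which gives $\|\xi^0\|_s\le1$. Below, $n_0$ will be a constant and $2^{n_1}$ will be comparable to $m$. The bounds on $B$ and $f$ follow from this.

If all linear forms vanish, then in each stage $v_*=v_0=0$ and $d=0$. Consequently the values of the twin nodes, the clocks and the followers vanish as well. Thus $B$ is injective. Let $\mathcal S$ consist of the vectors with equal entries at each pair of twin nodes. If $e=0$ and all signals vanish, then the contributions of two rows that differ by the sign $\pm$ cancel at the twin nodes. This proves (i).

Under the hypotheses of (ii), Lemmas \ref{lem:amp} and \ref{lem:pump} give \eqref{eq:good} by induction. In stage $n_0$, both $z_0$ and $\max_\pm|v_0\pm b_2^\top d|\ge v_0$ are then bounded below. This proves (ii).

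For (iii), let $T_n$ be the first time $t_j$ at which $|\zeta^{(n)}|>\varepsilon$, and let $Z=\psi(2^nt_j)\zeta^{(n)}$. This quantity is non-negative and bounded. Before time $T_n$, by \eqref{eq:growth}, its next value $Z^+$ satisfies
\[
Z^+\ge(1+\lambda2^nh_j)Z+\lambda2^nh_j|I| .
\]
For $n=n_1$, \eqref{eq:input} shows that $Z+c\exp(-m)$ grows at an exponential rate of at least $c2^{n_1}$. Hence $T_{n_1}\le Cm2^{-n_1}$.

Let $n<n_1$. The signal of stage $n+1$ has velocity $O(2^n)$, so its modulus stays above $\varepsilon/2$ for a time $c2^{-n}$ after $T_{n+1}$. At the end of this interval, either $T_n$ has passed, or $Z\ge c$ by \eqref{eq:input}. In the latter case $Z$ grows at a rate of at least $c2^n$ until $T_n$. Thus $T_n\le T_{n+1}+C2^{-n}$. These estimates apply as long as the resulting times do not exceed $\frac12$, and their constants do not depend on $n_0$ or $n_1$. Summing them gives
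\[
T_{n_0}\le C2^{-n_0}+Cm2^{-n_1}.
\]
Fix $n_0$ so that the first term is at most $\frac14$, and take the least $n_1>n_0$ for which the second is at most $\frac14$. At time $T_{n_0}\le\frac12$ we have $|d^{(n_0)}|\ge c$. The twin nodes of this stage have the fixed capacity $2^{-Pn_0}$, and (iii) follows.
\end{proof}

\subsection{Proof of the instability theorem}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
Let $m_l=2\log(1/\delta_l)$, and take $B_l,\xi_l^0,f_l,\mathcal S_l$ from Proposition \ref{prop:net} with $m=m_l$. With a constant $Q$ to be chosen, put
\[
A=\bigoplus_l\varepsilon_lB_l,\qquad\varepsilon_l=m_l^{-Q},\qquad\xi_0=\bigoplus_l2^{-l}\xi_l^0 .
\]
Let $y^{\delta_l}$ equal $\delta_lf_l/\|f_l\|$ in the $l$th block and zero elsewhere. Then $\|x_0\|\le1$ and $A$ is injective. For large $Q$ we have $\sum_l\varepsilon_l\|B_l\|\le\sum_l1/m_l$. So $A$ is compact, and $\|A\|$ is as small as we wish if the constant $C$ in the theorem is large.

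Fix $l$ and drop it from $m_l,\delta_l,\varepsilon_l,B_l,f_l$. Write the $l$th block of $\xi_k^\delta$ as $2^{-l}\xi^k$. The $l$th block of $x_k^\delta$ is then $\nu_k\phi_s(\xi^k)$, where $\nu_k=2^{-l(s-1)}\|\xi_k^\delta\|^{p^*-s}$. With $\rho_k=\|Ax_k^\delta-y^\delta\|$, the sequence $(\xi^k)$ satisfies \eqref{eq:net} for
\[
h_k=\mu_{k+1}2^l\varepsilon^q\nu_k^{q-1}\rho_k^{\gamma-q},\qquad e_k=\frac{\delta}{\varepsilon\nu_k\|f\|}.
\]
We claim that, as long as $t_k\le1$,
\begin{equation}\label{eq:claim}
\rho_k\le1,\qquad\exp(-m)\le e_k\le1,\qquad\mu_{k+1}m^{-C''}\le h_k\le m^{-C},
\end{equation}
where $C$ is the constant of Proposition \ref{prop:net} and $C''$ depends on $Q$.

Suppose that \eqref{eq:claim} holds before step $k$. Then $\tau_k\le m^{C''}$, and so $\tau_k\delta^\gamma\le1$ for large $m$. Lemma \ref{lem:descent} with $x^\dagger=0$ bounds $\|x_k^\delta\|$ by a constant depending only on $r$. As $\|A\|$ and $\delta$ are small, $\rho_k\le1$. Proposition \ref{prop:net}(ii) gives $\|\xi_k^\delta\|\ge c2^{-l}$ and $\rho_k\ge c\varepsilon\nu_k$. Hence $c^{\,l}\le\nu_k\le c^{-l}$. Since $2^l\le m$, we obtain
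\[
\mu_{k+1}\varepsilon^{\max\{q,\gamma\}}m^{-C'}\le h_k\le\varepsilon^{\min\{q,\gamma\}}m^{C'},
\]
with $C'$ independent of $Q$. Fixing $Q$ large gives the bounds on $h_k$. Finally, $e_k$ differs from $\delta=\exp(-m/2)$ by a factor polynomial in $m$. This proves \eqref{eq:claim} for large $m$.

Since $\sum_k\mu_k=\infty$, the times $t_k$ enter $(\frac12,1]$. By Proposition \ref{prop:net}(iii) there is $k$ with $\tau_k\le m^{C''}$ for which the $l$th block of $x_k^\delta$ is at distance at least $c\nu_k$ from $\mathcal S_l$. The exact iterates satisfy \eqref{eq:net} with $e_k=0$ and different steps, so the $l$th block of $x_k$ lies in $\mathcal S_l$ by Proposition \ref{prop:net}(i). The theorem follows after adjusting the constants.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[\rm(i)] For $\mu_k=\mu_1k^{-\beta}$ with $1/p^*<\beta<1$ and $\mu_1$ small, the number $k$ of iterations is itself polylogarithmic in $1/\delta$.
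\item[\rm(ii)] The instability does not stem from singularities of the duality maps. For $r<2<q$ and $\gamma=2$, both $\mathcal J_2^{\X^*}$ and $\jmath_2^\Y$ are Lipschitz. Gronwall's inequality then gives $\|x_k^\delta-x_k\|\le C\delta\exp(C\tau_k)$, so in this range the time in Theorem \ref{thm:unstable} is optimal up to the power of the logarithm.
\item[\rm(iii)] The theorem carries over to $L^r(\Omega)$ and $L^q(\Omega)$ on a domain $\Omega$. Indeed, normalised indicator functions of disjoint sets span $1$-complemented isometric copies of the sequence spaces, and the duality maps respect these copies.
\item[\rm(iv)] There is no conflict with the regularising property \cite[Theorem 4.3]{JK}, because $c^{\,l}\to0$. However, $\delta_l$ may decay arbitrarily fast, so on polylogarithmic time intervals the noisy iterates may approach the exact ones arbitrarily slowly. The result is a worst-case statement, and it makes no claim about particular operators such as the Radon transform.
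\end{enumerate}
\end{remark}

\appendix
\section{Technical results and proofs}

Below, a positive quantity is \emph{polynomially bounded} if it is at most $\omega^C$ for large $\omega$, with $C$ depending only on $r$ and $q$.

\subsection{Proof of Lemma \ref{lem:approx}}

Let $a=\min\{r,s\}\in(1,2)$, and choose $U\in[2\omega,2\omega+\pi]$ with $\cos U=0$. For $0\le\theta\le\omega$, integration by parts gives
\[
\int_{-U}^U\phi_a(\theta-u)\sin u\,du=-(a-1)\int_{-U}^U|\theta-u|^{a-2}\cos u\,du=-c_a\cos\theta+O(\omega^{a-2}),
\]
where $c_a=(a-1)\int_\R|u|^{a-2}\cos u\,du>0$. The first integrand is H\"older continuous with a polynomially bounded constant. Hence a Riemann sum with polynomially many terms approximates the integral to within $1/\omega$, uniformly in $\theta$. Setting $\theta=\omega t$ and using homogeneity, we obtain
\begin{equation}\label{eq:cos}
\cos(\omega t)=\sum_j\tilde c_j\,\phi_a(t-\tilde u_j)+o(1)
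\end{equation}
uniformly on $[0,1]$, with polynomially many, polynomially bounded coefficients.

If $s<2$, then $a=s$. We take $\alpha=\phi_r(2+\cos)$ and a single function $f_1$, namely $2$ plus the sum in \eqref{eq:cos}, with $c_1=1$.

If $s>2$, then $a=r$, and we take $\alpha=2+\cos$. The constant term is $2\phi_r(1)$. In the sum in \eqref{eq:cos} we replace $t$ by
\[
\frac{\phi_s(t+M)-M^{s-1}}{(s-1)M^{s-2}}=t+O(1/M).
\]
Since $\phi_r$ is H\"older continuous, this changes the sum by $o(1)$ if $M$ is a large power of $\omega$. \qed

\subsection{Proof of Lemma \ref{lem:pump}}

Fix a stage. The rows of other stages affect only its signal, and the factor $2^{-Pn}$ cancels in the contributions of its own rows. By \eqref{eq:good}, before step $k$ the values $v_*$, $v_{i\pm}$ and the residuals of the rows with a sign $\pm$ are bounded by a constant.

The functions $F_j=\phi_r\circ f_j$ are H\"older continuous on $[0,1]$, with polynomially bounded norms. Choose a negative power $\varepsilon_2$ of $\omega$ with $4\varepsilon_2\sum_j|c_j|\le1/\omega$. Let $\tilde F_j$ be a piecewise linear interpolant of $F_j$ with $|\tilde F_j-F_j|\le\varepsilon_2$ and a polynomially bounded Lipschitz constant $\Lambda$. For a negative power $\varepsilon_1$ of $\omega$ chosen below, we claim that up to and including step $k$,
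\begin{equation}\label{eq:boot}
|z_j-\tilde F_j(t)|\le3\varepsilon_2,\qquad|z_l-(t-u_l)|\le\varepsilon_1,\qquad|z_0-1|\le\varepsilon_1/\omega .
\end{equation}
These bounds hold initially. We assume them up to some step before $k$ and verify them at the next step. The constants are chosen in the order $K,\varepsilon_1,C_2,W,C_1,C_0$, and the bound on the steps is chosen last.

\emph{Followers.} The function $\phi_r$ is H\"older continuous on the relevant range, with a polynomially bounded constant. So there is a negative power $\nu$ of $\omega$ such that $\varepsilon_2\le|z-F_j(t)|\le4\varepsilon_2$ implies $|\phi_s(z)-f_j(t)|\ge2\nu$. Take $K\ge\Lambda\nu^{1-q}$. Then take $\varepsilon_1$ so small and $C_2$ so large that \eqref{eq:boot} implies
\[
\big|R_j-\big(\phi_s(z_j)-f_j(t)\big)\big|\le\nu .
\]
The velocity of follower $j$ is exactly $-K\phi_q(R_j)$, which is polynomially bounded. With a suitable bound on the steps, one step therefore changes $z_j-\tilde F_j$ by at most $\varepsilon_2$. This settles the case $|z_j-\tilde F_j|\le2\varepsilon_2$. Otherwise $R_j$ has the sign of $z_j-\tilde F_j$, and $|R_j|\ge\nu$. Then $z_j$ moves towards $\tilde F_j$ with speed at least $\Lambda$, and $|z_j-\tilde F_j|$ does not increase.

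\emph{Clocks.} The velocity of clock $l$ is
\[
\phi_q(v_0-v_l/W)+\frac{C_2K}{C_1}\sum_ja_{jl}\phi_q(R_j).
\]
Here $v_0=1+O(\varepsilon_1/\omega)$, while $v_l$ and the sum are polynomially bounded. For large powers $W$ and $C_1$, the velocity is within $\varepsilon_1$ of $1$ at all steps so far. As $t\le1$, the second bound in \eqref{eq:boot} follows.

\emph{Reference node.} Its velocity is $C_0^{-1}$ times a quantity with a polynomial bound that does not involve $C_0$. A large power $C_0$ gives the third bound, and \eqref{eq:boot} is proved.

Finally, the row $R_j$ contributes $-c_jK\phi_q(R_j)$ to the velocities of $z_*$ and $\bar z_1$. This is $c_j$ times the velocity of follower $j$. All other contributions to the velocities of $z_*$, $\bar z_1$ and $\bar z_2$ are $O(1/\omega)$. Hence at step $k$ we have $\bar z_2=1+O(1/\omega)$, and both $z_*$ and $\bar z_1$ equal
\[
\sum_jc_jz_j+O(1/\omega)=\alpha(\omega t_k)+o(1),
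\]
by \eqref{eq:boot} and Lemma \ref{lem:approx}. Thus $|\vartheta-\vartheta_\alpha(\omega t_k)|\le\varepsilon$ once $\omega\ge2^{n_0}$ is large. \qed

\begin{thebibliography}{99}
\bibitem{AK} A.~Attia and T.~Koren. Algorithmic instabilities of accelerated gradient descent. In \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{BFGT} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{Advances in Neural Information Processing Systems}, 2020.
\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{HRS} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{International Conference on Machine Learning}, 2016.
\bibitem{JK} B.~Jin and Z.~Kereta. On the convergence of stochastic gradient descent for linear inverse problems in Banach spaces. arXiv:2302.05197, 2023.
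\bibitem{JL} B.~Jin and X.~Lu. On the regularizing property of stochastic gradient descent. \emph{Inverse Problems}, 35:015004, 2019.
\bibitem{J22} Q.~Jin. Convergence rates of a dual gradient method for constrained linear ill-posed problems. \emph{Numer. Math.}, 151:841--871, 2022.
\bibitem{J26} Q.~Jin. On convergence rates of stochastic mirror descent method under the discrepancy principle. arXiv:2611.38552, 2026.
\bibitem{JLZ} Q.~Jin, X.~Lu, and L.~Zhang. Stochastic mirror descent method for linear ill-posed problems in Banach spaces. \emph{Inverse Problems}, 39:065010, 2023.
\bibitem{Lor} E.~N. Lorenz. The predictability of a flow which possesses many scales of motion. \emph{Tellus}, 21:289--307, 1969.
\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem{SLS} F.~Sch\"opfer, A.~K. Louis, and T.~Schuster. Nonlinear iterative methods for linear ill-posed problems in Banach spaces. \emph{Inverse Problems}, 22:311--329, 2006.
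\bibitem{SKHK} T.~Schuster, B.~Kaltenbacher, B.~Hofmann, and K.~S. Kazimierski. \emph{Regularization Methods in Banach Spaces}. De Gruyter, 2012.
\bibitem{VSSK} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, and T.~Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. Preprint, 2026. (Cited from memory; no proof here depends on it.)
\end{thebibliography}
\end{document}
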